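\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\def\qed{\hfill\rule{.08in}{.08in}}
\newcommand{\G}{\mathbb G}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Kl}{\operatorname{Kl}}

\title{\LARGE\bf Nearly Optimal Dense Consensus Topologies\\ with Minimal Laplacian Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a factor of $\log^2 n$, how far the maximal algebraic connectivity of graphs with $n$ vertices and $m$ edges lies below the average degree, at every fixed positive edge density below one half. The gap is $n^{1/3+o(1)}$, and this order is attained by graphs of minimal Laplacian energy. The construction works for all $n$ and $m$ whose density is bounded away from zero and one. In particular, it proves a conjecture of Balla, R\"aty, Sudakov, and Tomon on the second eigenvalue of regular graphs, up to the same factor, for all degrees linear in $n$.
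\end{abstract}

\section{Introduction}

Consensus is a basic building block of distributed control and computation, and its speed depends on the network over which it runs \cite{reza}.

Let $\G$ be a simple graph with degrees $d_1,\ldots,d_n$, adjacency matrix $A$, and Laplacian matrix $L=\operatorname{diag}(d_1,\ldots,d_n)-A$. The worst-case convergence rate of the process $\dot x(t)=-Lx(t)$ is the second smallest eigenvalue of $L$, the algebraic connectivity $a(\G)$. Unless $\G$ is complete, $a(\G)\le\min_i d_i$ \cite{fiedler}. A designer with a fixed budget of links therefore faces the following question: {\em With $n$ vertices and $m$ edges, how close to the average degree can the algebraic connectivity be?}

\begin{definition}
A graph $\G$ with $n$ vertices and $m$ edges has average degree $d=2m/n$, density $p=d/n$, and loss $\ell(\G)=d-a(\G)$.
\end{definition}

Exact answers are known for special pairs $(n,m)$ \cite{ogiwara}, including the recently settled case $m=2n-4$ \cite{kolo,zhu,chi,cioaba}. Lu and Liu \cite{lu} proposed to approach the general question by minimizing the Laplacian energy $E(\G)=\operatorname{tr}L^2=\sum_i(d_i^2+d_i)$. They proved that, for given $n$ and $m$, the minimizers are exactly the graphs whose degrees differ by at most one. From small examples they suggested that such graphs give fast consensus whenever they are not sparse. At constant density, however, the ring lattices produced by their algorithm have loss of order $n$. Their benchmark, the Ramanujan value $d-2\sqrt{d-1}$, corresponds to loss of order $\sqrt n$, which random regular graphs achieve \cite{ty}.

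For regular graphs the loss is the second largest adjacency eigenvalue. Balla \cite{balla} showed that it is $\Omega(d^{1/3})$ when $d\le(\frac12-\varepsilon)n$; see also \cite{ihringer,rst}. Balla, R\"aty, Sudakov, and Tomon \cite{brst} conjectured that this is tight for every such degree above $n^{3/4}$. At constant density the evidence comes from strongly regular graphs with Denniston parameters \cite{denniston,dhjp,rst}. These have prime power order, and their density is close to the reciprocal of a prime power. Moving the density by a constant through random edits brings the loss back to order $\sqrt n$. To our knowledge, no smaller order was known at a general density.

In this paper, we show that the least possible loss satisfies
\[
c\,n^{1/3}\le\min_{\G}\ell(\G)\le C\,n^{1/3}\log^2n
\]
for all large $n$ and all $m$ with $\varepsilon\le p\le\frac12-\varepsilon$. The upper bound holds for $\varepsilon\le p\le1-\varepsilon$ and is achieved with minimal Laplacian energy (cf.\ Section \ref{sec:fast}). For the proof, we first show how to give a nearly regular graph minimal energy at a small spectral cost (cf.\ Section \ref{sec:energy}). The main step is then to build Boolean functions with prescribed mean and controlled Fourier signs (cf.\ Section \ref{sec:boolean}). These functions define the required graphs (cf.\ Section \ref{sec:design}).

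\section{Fast Consensus}\label{sec:fast}

Throughout, $\varepsilon\in(0,\frac12)$ is fixed. Implied constants, and the meaning of ``large,'' depend only on $\varepsilon$. We always assume $n\ge2$ and $m\le\binom n2$, and write $J$ for the all-ones matrix.

\begin{theorem}\label{th:main}
There is a constant $C=C(\varepsilon)$ such that, for all $n$ and $m$ with $\varepsilon\le p\le1-\varepsilon$, some graph $\G$ of minimal Laplacian energy among graphs with $n$ vertices and $m$ edges satisfies
\[
a(\G)\ge d-Cn^{1/3}\log^2n.
\]
\end{theorem}

The proof occupies Sections \ref{sec:energy}--\ref{sec:design}. When $d$ is an integer, minimal energy graphs are regular, which gives the following.

\begin{corollary}
For all integers $n,d$ with $nd$ even and $\varepsilon n\le d\le(1-\varepsilon)n$, there is a $d$-regular graph on $n$ vertices whose second largest adjacency eigenvalue is at most $Cn^{1/3}\log^2n$.
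\end{corollary}

Below density one half, the exponent cannot be improved by any choice of degrees.

\begin{theorem}\label{th:lower}
Every graph with $n$ vertices and density $0<p<\frac12$ satisfies
\[
a(\G)\le d+1-\tfrac14\,p(1-p)(1-2p)\,n^{1/3}.
\]
\end{theorem}

Thus, for $\varepsilon\le p\le\frac12-\varepsilon$, the maximal algebraic connectivity is $d-n^{1/3+o(1)}$, and requiring minimal energy multiplies the optimal loss by at most $O(\log^2n)$. The proof of Theorem \ref{th:lower} adapts the Schur product argument for regular graphs \cite{ihringer,brst}.

\medskip
{\bf Proof of Theorem \ref{th:lower}:}
Write $a=a(\G)$, $\ell=\ell(\G)\ge0$, and $w=p(1-p)(1-2p)$. The matrix $M=L-a(I-J/n)$ is positive semidefinite, with trace at most $n(\ell+1)$. Hence the set $S=\{i:M_{ii}\le4(\ell+1)/w\}$ omits at most $wn/4$ vertices, and
\[
\sum_{i\in S}M_{ii}^3\le16n(\ell+1)^3/w^2.
\]
For $i\ne j$ we have $M_{ij}=a/n-A_{ij}\le p-A_{ij}$. The sum of $(p-A_{ij})^3$ over all $n^2$ ordered pairs is $-wn^2$. Its diagonal terms are positive, and every term is at least $-1$. Therefore
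\[
\sum_{i,j\in S,\ i\ne j}M_{ij}^3\le-wn^2+2n\cdot\frac{wn}4=-\frac{wn^2}2.
\]
By the Schur product theorem, $\sum_{i,j\in S}M_{ij}^3\ge0$. It follows that $(\ell+1)^3\ge w^3n/32$. \qed

\medskip
Theorem \ref{th:main} also relates the two optimization problems in the opposite direction.

\begin{corollary}\label{co:energy}
If $\varepsilon\le p\le1-\varepsilon$, the Laplacian energy of every maximal algebraic connectivity graph is within a factor $1+O(n^{-2/3}\log^2n)$ of the minimum.
\end{corollary}

{\bf Proof of Corollary \ref{co:energy}:}
Every graph has energy $nd^2+nd+\sum_i(d_i-d)^2$. For a non-complete graph, $a(\G)\le d_i\le n$, so
\[
\sum_i(d_i-d)^2\le\sum_i(d_i-a(\G))^2\le n^2\ell(\G).
\]
Now apply Theorem \ref{th:main} and $nd^2\ge\varepsilon^2n^3$. \qed

\section{Minimal Laplacian Energy}\label{sec:energy}

For a symmetric matrix $M$, let $\theta(M)$ be the maximum of $x^\top Mx$ over unit vectors $x$ whose entries sum to zero. Note that $a(\G)\ge\min_id_i-\theta(A)$. This section shows that it is enough to achieve the desired degrees approximately.

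\begin{theorem}\label{th:repair}
Let $n$ be large, $d=2m/n\in[\varepsilon n,(1-\varepsilon)n]$, $\Lambda\ge0$, and $n^{2/3}\le\Delta\le\varepsilon n/10$. Suppose that an $n$-vertex graph $\G_0$ has all degrees within $\Delta$ of $d$, and that its adjacency matrix satisfies $\theta(A_0)\le\Lambda$. Then some minimal Laplacian energy graph with $n$ vertices and $m$ edges has loss at most $\Lambda+O(\sqrt{\Delta\log n})$.
\end{theorem}

The proof uses two standard results and a fractional version of the theorem.

\begin{lemma}\label{lm:bern}
(Matrix Bernstein inequality \cite{tropp}) Let $Z_i$ be independent symmetric $n\times n$ random matrices with mean zero, $\|Z_i\|\le1$, and $\|\sum_i\Ex Z_i^2\|\le v$. For $t>0$, the probability that $\|\sum_iZ_i\|\ge t$ is at most $2n\exp(-t^2/(2v+2t/3))$.
\end{lemma}

\begin{lemma}\label{lm:bf}
(Beck--Fiala \cite{bf}) Suppose that each element of a finite set lies in at most $t$ members of a family of subsets. Then any weights in $[0,1]$ on the elements can be rounded to $\{0,1\}$ so that the weight of each member changes by at most $t$.
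\end{lemma}

\begin{lemma}\label{lm:frac}
Let $n$ be large, $d\in[\varepsilon n,(1-\varepsilon)n]$, and $0<\Delta\le\varepsilon n/10$. Let $A$ be the adjacency matrix of an $n$-vertex graph with all degrees within $\Delta$ of $d$. There is a symmetric matrix $P$ with zero diagonal and all row sums equal to $d$ such that $\theta(P)\le\max\{\theta(A),0\}+1$ and, for $i\ne j$,
\[
\Delta/n\le P_{ij}\le1-\Delta/n,\qquad|P_{ij}-A_{ij}|=O(\Delta/n).
\]
\end{lemma}

{\bf Proof of Lemma \ref{lm:frac}:}
Put $\eta=10\Delta/(\varepsilon n)$, $e_i=(1-\eta)(d-d_i)$, and
\begin{align*}
v_i&=\frac1{n-2}\Big(e_i-\frac{\sum_je_j}{2n-2}\Big),\\
P_{ij}&=(1-\eta)A_{ij}+\frac{\eta d}{n-1}+v_i+v_j\quad(i\ne j).
\end{align*}
Since $(n-2)v_i+\sum_jv_j=e_i$, each row sums to $d$. The first two terms of $P_{ij}$ have sum in $[5\Delta/n,1-5\Delta/n]$, and $|v_i|\le2\Delta/n$. This gives the bounds on the entries. If $x$ is a unit vector with zero sum, then $x^\top Px=(1-\eta)x^\top Ax-\eta d/(n-1)-2\sum_iv_ix_i^2$, which gives the bound on $\theta(P)$. \qed

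\medskip
{\bf Proof of Theorem \ref{th:repair}:}
Let $R=\sqrt{\Delta\log n}$. Both $R$ and $n/R$ are $o(\Delta)$.

{\em Step 1.} Apply Lemma \ref{lm:frac} to $\G_0$, and form $\G_1$ by including each pair $ij$ independently with probability $P_{ij}$. Each indicator has variance $O(\Delta/n)$. By Lemma \ref{lm:bern} and its scalar case, with probability $1-o(1)$ we have $\|A_1-P\|=O(R)$ and all degrees are $d+O(R)$.

For $u\ne v$, call $w\notin\{u,v\}$ a {\em pivot} for $(u,v)$ if it is adjacent to $u$ but not to $v$. The number of pivots is a sum of independent indicators with mean at least $(d-1)\Delta/n$. By the Chernoff bound, with probability $1-o(1)$ every ordered pair has at least $\varepsilon\Delta/4$ pivots. Fix $\G_1$ with all these properties.

{\em Step 2.} Apply Lemma \ref{lm:frac} to $\G_1$, with $O(R)$ in place of $\Delta$, to obtain $P'$. Give the pair $ij$ the weight $|P'_{ij}-(A_1)_{ij}|=O(R/n)$. Round these weights by Lemma \ref{lm:bf}, using the following sets: the edges at each vertex, the non-edges at each vertex, all edges, and all non-edges. Each pair lies in three sets.

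Switch the adjacency of every pair rounded to $1$. This changes $O(R)$ pairs at each vertex. Since $P'$ has row sums $d$, the degrees are now within $6$ of $d$, and the number of edges is within $6$ of $m$. After adding or deleting at most six edges, there are exactly $m$ edges and all degrees are within $12$ of $d$.

{\em Step 3.} While two degrees differ by at least $2$, take $u$ of maximum degree and $v$ of minimum degree. Choose a current pivot $w$ for $(u,v)$ that has been used as a pivot fewer than $R$ times, and replace the edge $uw$ by $vw$.

Each move lowers $\sum_i(d_i-d)^2$ by at least $2$, so there are at most $72n$ moves. The maximum degree never rises and the minimum never falls. A vertex that has served as $u$ stays within one of the maximum, so it never later serves as $v$, and symmetrically. Thus each vertex serves as $u$ or $v$ at most $24$ times. Consequently, at all times only $O(R)$ pairs at each vertex differ from $\G_1$. The number of permitted pivots is therefore at least $\varepsilon\Delta/4-O(R)-72n/R>0$, so the process never gets stuck.

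The final graph has $m$ edges and degrees differing by at most one, so it has minimal energy \cite[Theorem 1]{lu}. Its adjacency matrix satisfies $\|A-A_1\|=O(R)$. Hence $\theta(A)\le\Lambda+O(R)$, and $a(\G)\ge d-1-\theta(A)$ completes the proof. \qed

\section{Boolean Functions with Prescribed Mean}\label{sec:boolean}

For a real function $f$ on $\F_2^k$, let $\Ex f$ be its mean, and write $f=\sum_c\hat f(c)\chi_c$, where $\chi_c(z)=(-1)^{c\cdot z}$. We call $c$ a frequency and put $\|\hat f\|_1=\sum_c|\hat f(c)|$. If $|f|\le1$ and $\hat f$ has at most $K$ nonzero values, Parseval's identity gives $\|\hat f\|_1\le\sqrt K$. On a finite field of characteristic two, $\Tr$ is the trace to $\F_2$ and $\psi(z)=(-1)^{\Tr z}$. The indicator of a condition is written $\1[\cdot]$.

\begin{theorem}\label{th:boolean}
Let $q=2^r$ be large and $\rho\in[\varepsilon,1-\varepsilon]$. There are a space $\Omega=\F_2^k$, a function $H:\Omega\to\{0,1\}$, and $\F_2$-linear maps $\alpha,\beta,\gamma:\Omega\to\F_q$ such that
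\[
\Ex H=\rho+O(r^3/q),\qquad\|\hat H\|_1=O(r^2),
\]
and every $c\ne0$ with $\hat H(c)\ne0$ satisfies
\begin{equation}\label{eq:sign}
\beta(c)\ne0,\qquad\hat H(c)\,\psi\Big(\frac{\alpha(c)\gamma(c)}{\beta(c)}\Big)>0.
\end{equation}
\end{theorem}

In Section \ref{sec:design}, each frequency will contribute large eigenvalues of only one sign to an adjacency matrix, and \eqref{eq:sign} makes all these contributions negative. When $\alpha=\beta^2$, the sign in \eqref{eq:sign} is given by the quadratic form $\Tr(\beta\gamma)$. This motivates the following notion.

A {\em grid} is a space $\F_2^k\times\F_2^k$. Its points are written $(x,y)$, and we call $x$ the {\em row}. A product of grids is a grid, by concatenating the $x$'s and the $y$'s. Every function on a grid has a unique expansion $f(x,y)=\sum_uf_u(x)\chi_u(y)$. We call $f_u$ its {\em $u$-component}; the $0$-component is the row mean.

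\begin{definition}
A function $f$ on a grid is {\em aligned} if $(-1)^{\xi\cdot u}\hat f(\xi,u)\ge0$ for all $(\xi,u)$. A function $\Phi$ {\em dominates} $f$ if $\Phi+f$ and $\Phi-f$ are both aligned, that is, if $(-1)^{\xi\cdot u}\hat\Phi(\xi,u)\ge|\hat f(\xi,u)|$ for all $(\xi,u)$.
\end{definition}

The following rules are immediate from the Fourier expansions.
\begin{itemize}
\item[(R1)] Alignment and domination are preserved by nonnegative linear combinations, by tensor products, and by subtracting means or row means.
\item[(R2)] If $Z$ is an affine subspace containing $u$, then $\1[x\in Z]\chi_u(y)$ is aligned.
\item[(R3)] For every $x'$, the function $\1[x=u]\chi_u(y)$ dominates $\1[x=x']\chi_u(y)$.
\end{itemize}

Theorem \ref{th:boolean} rests on three lemmas. The first is classical. The second tunes a mean very accurately within a short interval. The third moves that interval to any desired place.

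\begin{lemma}\label{lm:weil}
(Weil's bound \cite[Theorem 5.45]{ln}) Let $B$ be a power of two, and let $\xi,w\in\F_B$ be not both zero. Then $\Kl(\xi,w)=\sum_{x\ne0}\psi(\xi x+w/x)$ satisfies $|\Kl(\xi,w)|\le2\sqrt B$.
\end{lemma}

\begin{lemma}\label{lm:chain}
Let $s$ be a large multiple of $6$, let $B=2^s$, and let $N\ge0$ be an integer. Suppose that
\begin{equation}\label{eq:range}
0\le\mu-\frac1{32}\le\frac1{3000s}-\frac{4sN}B.
\end{equation}
There is an aligned $f:\F_2^{sN}\times\F_2^{sN}\to\{-1,1\}$ such that $\mu\le\Ex f\le\mu+B^{-N}$, $\|\hat f\|_1\le NB+1$, and $\hat f$ has at most $2B^{N+1}$ nonzero values.
\end{lemma}

The proof inserts a smaller function into the constant row of the bent function $\psi(xy)$, a device due to Dobbertin \cite{dobbertin}. Here the other rows are also perturbed, in order to encode the digits of $\mu$.

\medskip
{\bf Proof of Lemma \ref{lm:chain}:}
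We use induction on $N$. For $N=0$, take $f=1$. For $N\ge1$, write
\[
\Big(\mu-\frac1{32}\Big)\frac{B^2}2=KB+\sum_{i=0}^{s-1}n_i2^i+\eta,
\]
where $K\ge0$ is an integer, $n_i\in\{0,1\}$, and $0\le\eta<1$. Then $K\le B/(6000s)$. Using trace-dual bases for its two factors, regard $\F_B\times\F_B$ as a grid. Its characters are $\psi(\xi x+uy)$, and the sign required for alignment is $\psi(\xi u)$.

Let $T:\F_B\to\F_{64}$ be the relative trace, fix $e\in\F_{64}$ of trace $1$ over $\F_2$, and let
\[
\mathcal N=\{z\in\F_B:\psi(z)=-1,\ T(z)\ne e\}.
\]
This set has $31B/64$ elements. Its indicator depends only on $T(z)$, so its Fourier coefficients have absolute sum at most $8$. Exchanging the two summations gives $|\sum_{z\in\mathcal N}\Kl(\xi,uz)|\le8B$ for $u\ne0$.

We claim that some $K$-element set $\mathcal K\subset\mathcal N$ satisfies
\begin{equation}\label{eq:sample}
\Big|\sum_{z\in\mathcal K}\Kl(\xi,uz)\Big|\le\frac B8\quad\text{for all $\xi$ and all $u\ne0$.}
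\end{equation}
Assume $K\ge1$ and choose $\mathcal K$ uniformly. The expectation of the sum has absolute value at most $17K\le B/16$. By Lemma \ref{lm:weil} and Hoeffding's inequality for sampling without replacement \cite{hoeffding}, the sum deviates from its expectation by more than $B/16$ with probability at most $2\exp(-B/(2048K))\le2\exp(-2.9s)<B^{-2}$. A union bound proves the claim.

Choose distinct $z_0,\ldots,z_{s-1}\in\mathcal N\setminus\mathcal K$, and $\F_2$-subspaces $Z_i\subset\F_B$ with $|Z_i|=2^i$. Set $g(0,y)=0$, and for $x\ne0$ set
\begin{align*}
g(x,y)={}&\psi(xy)+2\cdot\1[T(xy)=e]+2\cdot\1[xy\in\mathcal K]\\
&+2\sum_in_i\1[x\in Z_i]\,\1[xy=z_i].
\end{align*}
The indicators have disjoint supports, on which $\psi(xy)=-1$. Thus $g=\pm1$ off the row $x=0$.

For $u\ne0$, consider the four contributions to $B^2\hat g(\xi,u)=\sum_{x\ne0}\sum_yg(x,y)\psi(\xi x+uy)$. The first is $B\psi(\xi u)$. Let $\psi'$ be the character $\psi$ of $\F_{64}$. Expanding the indicator in characters shows that the second is
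\[
\frac B{32}\sum_{\lambda\in\F_{64}\setminus\{0\}}\psi'\big(e\lambda+T(\xi u)/\lambda\big),
\]
of absolute value at most $B/2$ by Lemma \ref{lm:weil}. The third has absolute value at most $B/4$ by \eqref{eq:sample}. The fourth has absolute value at most $4s\sqrt B$, because $\sum_{x\in Z_i\setminus\{0\}}\psi(\xi x+uz_i/x)$ is the average of $\Kl(\xi+\zeta,uz_i)$ over $\zeta\in Z_i^\perp$. For large $s$ the first contribution determines the sign. Hence $g-g_0$ is aligned, where $g_0$ is the row mean.

For $x\ne0$, the row mean equals
\[
\nu(x)=\frac1{32}+\frac2B\Big(K+\sum_in_i\1[x\in Z_i]\Big).
\]
Define $\nu(0)$ by the same formula and put $\mu'=\nu(0)+2\eta/B$. Then $\frac1{32}\le\mu'\le\mu+4s/B$, so \eqref{eq:range} holds for $\mu'$ and $N-1$. Let $f'$ be the function given by induction, in new variables, and define
\[
f=g+\1[x=0]\,f'.
\]
This function takes the values $\pm1$, and
\begin{align*}
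f={}&(g-g_0)+\nu+(\Ex f'-\nu(0))\1[x=0]\\
&+\1[x=0](f'-\Ex f').
\end{align*}
Since $\Ex f'\ge\mu'\ge\nu(0)$, all four terms are aligned by (R1) and (R2). Also $\Ex\nu=\mu-2\eta/B^2$, so
\[
\Ex f-\mu=(\Ex f'-\mu')/B\in[0,B^{-N}].
\]
Finally, $\|\hat f\|_1\le B+\|\hat{f'}\|_1$. The numbers $S_N$ of nonzero coefficients satisfy $S_0=1$ and $S_N\le B^2+BS_{N-1}$. Hence $S_N\le B^N+B^{N+2}/(B-1)\le2B^{N+1}$. \qed

\begin{lemma}\label{lm:host}
There are a grid $V_0$, an aligned function $\sigma:V_0\to\{-1,0,1\}$ with $0<\Ex\sigma\le\varepsilon/2$, and a number $\omega>0$, all depending only on $\varepsilon$, with the following property. For each $\rho'\in[\varepsilon/2,1-\varepsilon/2]$ there is $h:V_0\to[0,1]$ such that:
\begin{enumerate}
\item[(a)] $\Ex h=\rho'$, and $h=\frac12$ wherever $\sigma\ne0$;
\item[(b)] $h+\mu\sigma/2$ is aligned for every $\mu\ge\frac1{32}$;
\item[(c)] if $t\ge1$ is an integer and $\rho'-\frac12\in\omega2^{-t}\mathbb Z$, then all values of $h$ lie in $2^{-t}\mathbb Z$.
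\end{enumerate}
\end{lemma}

{\bf Proof of Lemma \ref{lm:host}:}
{\em Step 1: a small grid.} Let $e_1,e_2,e_3$ be the standard basis of $\F_2^3$, let $S=\{0,e_1,e_2,e_1+e_2,e_3\}$, and define $\pi:S\to S$ by
\begin{gather*}
\pi(0)=\pi(e_2)=\pi(e_1+e_2)=e_1,\\
\pi(e_1)=e_3,\qquad\pi(e_3)=e_2.
\end{gather*}
The five vectors $\delta(z)=z+\pi(z)$ are distinct and nonzero. With $e_*=e_1+e_2+e_3$, define on $\F_2^3\times\F_2^3$
\begin{align*}
\sigma_1&=\tfrac12\sum_{z\in S}\1[x=z]\big(\chi_z(y)+\chi_{\pi(z)}(y)\big),\\
h_1&=\tfrac12\1[x\ne e_*]+\tfrac12\sum_{z\in S}\1[x=z]\chi_{\delta(z)}(y),\\
\Phi_1&=\tfrac38+\tfrac12\1[x=0]+\tfrac12\sum_{z\in S}\1[x=\delta(z)]\chi_{\delta(z)}(y).
\end{align*}
The function $\sigma_1$ takes values in $\{-1,0,1\}$. For $u\in S$, its $u$-component is half the indicator of $\{u\}\cup\pi^{-1}(u)$, and its other components vanish. Each of these sets is a point, a pair, or the plane spanned by $e_1,e_2$. So $\sigma_1$ is aligned by (R2). Its row mean is $\frac12\1[x=0]$.

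We have $0\le h_1\le1$, and $h_1=1$ wherever $\sigma_1\ne0$. Moreover, $\Phi_1$ dominates $h_1$. For the nonzero components this is (R3). The row mean of $h_1$ has Fourier coefficients $\frac7{16}$ at zero and $\pm\frac1{16}$ elsewhere, while that of $\Phi_1$ has $\frac7{16}$ at zero and $\frac1{16}$ elsewhere. Finally, $|\Phi_1|\le\frac78$, and $\Phi_1$ is constant on the row $x=0$.

{\em Step 2: tensor powers.} Fix $j$ with $2(7/8)^j\le\varepsilon/2$. Let $\sigma_*=\sigma_1^{\otimes j}$. Let $h_*$ and $\Phi_*$ be obtained from $h_1^{\otimes j}$ and $\Phi_1^{\otimes j}$ by subtracting their row means. Each row of $h_1^{\otimes j}$ either vanishes or has mean $2^{-j}$. Thus Step 1 and (R1) give:
\begin{itemize}
\item $\sigma_*-2^{-j}\1[x=0]$ is aligned;
\item $-2^{-j}\le h_*\le1-2^{-j}$, with equality on the right wherever $\sigma_*\ne0$;
\item $\Phi_*$ dominates $h_*$, vanishes on the row $x=0$, and satisfies $|\Phi_*|\le\varepsilon/2$.
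\end{itemize}

{\em Step 3: the function $\sigma$.} Let $U=\F_2^{j+7}$. Below, $u$ and $u'$ range over $U\setminus\{0\}$. Let $V_0$ be the product of the grid $U\times U$, with variables $(x_0,y_0)$, and one copy of the grid of Step 2 for each $u$, with variables $(x_u,y_u)$. Write $x$ for the whole row of $V_0$, and put
\begin{align*}
I_u&=\prod_{u'\ne u}\1[x_{u'}=0],\\
\tau&=\1[x=0]\big(\1[y_0=0]-|U|^{-1}\big),\\
\sigma&=\sum_uI_u\1[x_0=u]\chi_u(y_0)\,\sigma_*(x_u,y_u)\\
&\quad+\1[x=0]\,\1[y_0=0].
\end{align*}
The summands of $\sigma$ have disjoint supports, so $\sigma$ takes values in $\{-1,0,1\}$. Only the last summand has nonzero mean, so $0<\Ex\sigma\le|U|^{-1}\le\varepsilon/2$.

By (R1) and (R3), the function
\[
\Psi=\prod_{u'}\1[x_{u'}=0]\sum_u\1[x_0=u]\chi_u(y_0)
\]
dominates $|U|\tau=\1[x=0]\sum_u\chi_u(y_0)$. For real $w$, the function $\sigma-w\tau$ equals
\begin{align*}
&\sum_uI_u\1[x_0=u]\chi_u(y_0)\big(\sigma_*(x_u,y_u)-2^{-j}\1[x_u=0]\big)\\
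&\qquad+\big(2^{-j}\Psi+(1-w)\tau\big)+|U|^{-1}\1[x=0].
\end{align*}
Since $2^{-j}|U|=128$, it follows that
\begin{equation}\label{eq:slack}
\sigma-w\tau\ \text{is aligned whenever }|w|\le64.
\end{equation}
In particular, $\sigma$ is aligned.

{\em Step 4: the function $h$.} Put
\[
\kappa=\frac{\rho'-1/2}{1-2^{-j}},\qquad\kappa'=\frac{\rho'-1/2}{1-|U|^{-1}},
\]
so that $|\kappa|,|\kappa'|\le1$. Define $h=\rho'-\kappa'\tau+\sum_uI_uG_u$, where
\[
G_u=|\kappa|\1[x_0=0]\Phi_*(x_u,y_u)-\kappa\1[x_0=u]h_*(x_u,y_u).
\]
Each $I_uG_u$ is aligned, because $\1[x_0=0]$ dominates $\1[x_0=u]$ and $\Phi_*$ dominates $h_*$. Together with \eqref{eq:slack} for $w=2\kappa'/\mu$, this proves (b). The functions $\tau$ and $I_uG_u$ have zero row means, so $\Ex h=\rho'$. To find the values of $h$, we consider three kinds of rows.
\begin{itemize}
\item If $x_0=u\ne0$, then $h=\rho'-\kappa I_uh_*$. This lies between $\frac12$ and $\rho'+\kappa2^{-j}$, and equals $\frac12$ wherever $\sigma\ne0$.
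\item If $x_0=0$ but $x\ne0$, then $\sigma=\tau=0$. The term $I_uG_u$ can be nonzero only if $x_u$ is the sole nonzero block of $x$. Hence $|h-\rho'|\le\varepsilon/2$.
\item If $x=0$, then $h=\rho'-\kappa'\tau$. This is $\frac12$ when $y_0=0$, and $\rho'+\kappa'/|U|$ otherwise.
\end{itemize}
Thus $0\le h\le1$ and (a) holds.

Finally, let $\omega_0=(1-2^{-j})(1-|U|^{-1})$ and $\lambda=(\rho'-\frac12)/\omega_0$. Then $h=\frac12+\lambda h'+|\lambda|h''$, where $h'$ and $h''$ do not depend on $\rho'$ and take dyadic rational values. If $2^{t_0}$ is a common denominator of these values, (c) holds with $\omega=2^{t_0}\omega_0$. \qed

\medskip
{\bf Proof of Theorem \ref{th:boolean}:}
{\em Step 1: the function $H$.} Take $V_0,\sigma,\omega$ from Lemma \ref{lm:host}. Let $s$ be the least positive multiple of $6$ with $B=2^s\ge24000rs$. Then $s=\Theta(\log r)$ and $B=O(rs)$. Let $N$ be the largest integer with $4|V_0|B^{N+1}\le q$. Then
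\[
sN\le r,\qquad NB=O(r^2),\qquad B^{-N}=O(r^3/q),
\]
and \eqref{eq:range} holds for every $\mu\in[\frac1{32},\frac1{32}+\frac1{6000s}]$.

Let $t$ be the least positive integer with $\omega2^{-t}\le\Ex\sigma/(12000s)$, so that $2^t=O(\log r)$. We can then choose $\mu$ in the above interval such that
\[
\rho'=\rho-\mu\,\Ex\sigma/2\in\tfrac12+\omega2^{-t}\mathbb Z.
\]
Lemma \ref{lm:host} gives $h$ for this $\rho'$. Lemma \ref{lm:chain} gives $f$ for this $\mu$, on a grid $V_1$.

Define $H_0$ on $V_0\times\F_2^t$ as follows. If $\sigma(v)\ne0$, let $H_0(v,\cdot)=\frac12$. Otherwise, let $H_0(v,\cdot)$ be any $\{0,1\}$-valued function with mean $h(v)$, which exists by (c). On $\Omega=V_0\times V_1\times\F_2^t$, set
\[
H(v,v',z)=H_0(v,z)+\tfrac12\sigma(v)f(v').
\]
Then $H$ takes values in $\{0,1\}$, $|\Ex H-\rho|\le B^{-N}$, and
\[
\|\hat H\|_1\le\sqrt{|V_0|2^t}+\sqrt{|V_0|}\,(NB+1)=O(r^2).
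\]
The coefficients of $H$ at frequencies in $V_0\times V_1\times\{0\}$ are those of its average over $z$, which is
\[
\big(h+\tfrac12(\Ex f)\sigma\big)+\tfrac12\sigma\otimes(f-\Ex f).
\]
This function is aligned by (b) and (R1). Its nonzero coefficients lie in $\mathcal S=V_0\times\operatorname{supp}\hat f$. The set $\mathcal S$ contains $V_0\times\{0\}$ and has at most $q/2$ elements. All remaining nonzero coefficients of $H$ lie in $V_0\times\{0\}\times\F_2^t$.

{\em Step 2: the maps on $V_0\times V_1$.} Write a frequency of this grid as $(\xi,u)$. By the choice of $N$, both vectors have length at most $r$, and we pad them with zeros to length $r$.

Let $M$ be a uniformly random symmetric $r\times r$ matrix over $\F_2$ with zero diagonal. Always $u\cdot Mu=0$. For $u\ne0$, the linear map $M\mapsto Mu$ is onto $u^\perp$: given $w\in u^\perp$, take $M=we^\top+ew^\top$ with $e\cdot u=1$. Thus $Mu=\xi$ has probability at most $2/q$. By a union bound, we can fix $M$ such that $\xi+Mu\ne0$ for every nonzero $(\xi,u)\in\mathcal S$.

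With trace-dual bases $(b_i)$ and $(b_i^*)$ of $\F_q$, define
\[
\beta=\sum_i(\xi+Mu)_ib_i,\qquad\gamma=\sum_iu_ib_i^*,\qquad\alpha=\beta^2.
\]
These maps are $\F_2$-linear. On $\mathcal S\setminus\{0\}$ we have $\beta\ne0$ and $\Tr(\alpha\gamma/\beta)=\Tr(\beta\gamma)=\xi\cdot u$. By alignment, \eqref{eq:sign} holds wherever it is required in $\mathcal S$. Also, $\beta$ is injective on $V_0$.

{\em Step 3: the last $t$ coordinates.} We extend the maps one basis vector of $\F_2^t$ at a time. Let $W$ be the span of $V_0$ and the basis vectors already treated. Assume that $\beta$ is injective on $W$, and let $e$ be the next basis vector. Note that $|W|=O(\log r)$. Choose $\alpha_0\notin\alpha(W)$, and consider the rational functions
\[
R_c(X)=\frac{\alpha_0+\alpha(c)}{X+\beta(c)},\qquad c\in W.
\]
They have distinct poles and nonzero numerators. Hence every nonempty subset has a nonzero sum, with fewer than $|W|$ zeros. Since $|W|(2^{|W|}+1)<q$, there is $\beta_0\notin\beta(W)$ for which the elements $R_c(\beta_0)$ are linearly independent over $\F_2$. The trace form is nondegenerate, so a suitable $\gamma_0\in\F_q$ gives the $|W|$ signs
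\[
\psi\big(R_c(\beta_0)(\gamma_0+\gamma(c))\big),\qquad c\in W,
\]
any prescribed values. We prescribe the sign of $\hat H(e+c)$ whenever this coefficient is nonzero, and send $e$ to $(\alpha_0,\beta_0,\gamma_0)$. Then \eqref{eq:sign} holds wherever it is required in $e+W$, and $\beta$ is injective on the span of $W$ and $e$. After $t$ such extensions, all nonzero coefficients have been treated. \qed

\section{Topology Construction}\label{sec:design}

We now turn $H$ into a Cayley graph on $\F_q^3$. The use of a quadratic form divided by a third coordinate is modeled on the Denniston graphs \cite{denniston,dhjp}, in which a subspace plays the role of $H$. That subspace is what restricts their density.

\medskip
{\em Algorithm 1:} Given $n$ large and $m$ with $\varepsilon\le p\le1-\varepsilon$, let $q=2^r$ be the least power of two with $q^3\ge n$.
\begin{enumerate}
\item[(1)] Take $H,\alpha,\beta,\gamma$ from Theorem \ref{th:boolean} with $\rho=1-p$.
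\item[(2)] For $w\in\F_q^3$ with $w_3\ne0$, put $X=w_1/w_3$ and $Y=w_2/w_3$. Let $g(w)\in\Omega$ be the unique vector such that, for all $c\in\Omega$,
\[
c\cdot g(w)=\Tr\big(\beta(c)XY+\alpha(c)X+\gamma(c)Y\big).
\]
Form a graph $\Gamma$ on $\F_q^3$ by joining $v$ and $v+w$ whenever $w_3\ne0$ and $H(g(w))=0$.
\item[(3)] Call the $q^2$ vertices with a given third coordinate a {\em layer}. Let $\G_0$ be the subgraph induced on $n$ vertices, consisting of $\lfloor n/q^2\rfloor$ full layers and, if needed, part of one more.
\item[(4)] Apply Theorem \ref{th:repair} to $\G_0$.
\end{enumerate}

The next result justifies the last step.

\begin{theorem}\label{th:cayley}
All degrees of $\G_0$ are $d+O(n^{2/3}\log^3n)$, and its adjacency matrix satisfies $\theta(A_0)\le q\|\hat H\|_1$.
\end{theorem}

{\bf Proof of Theorem \ref{th:cayley}:}
Let $\phi_c(w)=\chi_c(g(w))$ if $w_3\ne0$, and $\phi_c(w)=0$ otherwise. The connection set of $\Gamma$ has indicator
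\begin{equation}\label{eq:conn}
F(w)=(1-\Ex H)\1[w_3\ne0]-\sum_{c\ne0}\hat H(c)\phi_c(w).
\end{equation}
The adjacency eigenvalues of $\Gamma$ are $\sum_wF(w)\psi(\zeta\cdot w)$ for $\zeta\in\F_q^3$, and $\zeta=0$ corresponds to the constant eigenvector.

Fix $c\ne0$ with $\hat H(c)\ne0$, and omit the argument $c$ from $\alpha,\beta,\gamma$. Since $\beta\ne0$, summing first over $X$ gives
\begin{equation}\label{eq:gauss}
\sum_{X,Y}\psi(\beta XY+\alpha'X+\gamma'Y)=q\,\psi(\alpha'\gamma'/\beta)
\end{equation}
for all $\alpha',\gamma'\in\F_q$. Writing $w=(zX,zY,z)$, we obtain
\begin{align*}
&\sum_w\phi_c(w)\psi(\zeta\cdot w)\\
&\quad=q\sum_{z\ne0}\psi\Big(\frac{(\alpha+\zeta_1z)(\gamma+\zeta_2z)}\beta+\zeta_3z\Big)\\
&\quad=q\,\psi(\alpha\gamma/\beta)\sum_{z\ne0}\psi(\lambda z^2+\lambda'z),
\end{align*}
where $\lambda$ and $\lambda'$ do not depend on $z$. In characteristic two, $z\mapsto\psi(\lambda z^2+\lambda'z)$ is an additive character. The last sum is therefore $q-1$ or $-1$.

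By \eqref{eq:sign}, the term $-\hat H(c)\phi_c$ of \eqref{eq:conn} thus contributes at most $q|\hat H(c)|$ to each eigenvalue. For $\zeta\ne0$, the first term of \eqref{eq:conn} contributes $0$ or $-(1-\Ex H)q^2$. So every eigenvalue with $\zeta\ne0$ is at most $q\|\hat H\|_1$. A zero-sum vector on $\G_0$ extends by zeros to a zero-sum vector on $\Gamma$, which gives $\theta(A_0)\le q\|\hat H\|_1$.

By \eqref{eq:sign}, \eqref{eq:conn}, and \eqref{eq:gauss}, each vertex has exactly
\[
(1-\Ex H)q^2-q\sum_{c\ne0}|\hat H(c)|=pq^2+O(qr^3)
\]
neighbors in every full layer other than its own. Its degree in $\G_0$ is therefore $pn+O(q^2r^3)$. Since $q<2n^{1/3}$, the degree bound follows. \qed

\medskip
{\bf Proof of Theorem \ref{th:main}:}
Since $a(\G)\ge0$ always, bounded values of $n$ are covered by enlarging $C$. For large $n$, Theorems \ref{th:boolean} and \ref{th:cayley} show that $\G_0$ satisfies the hypotheses of Theorem \ref{th:repair} with
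\[
\Lambda=O(n^{1/3}\log^2n),\qquad\Delta=\Theta(n^{2/3}\log^3n).
\]
The resulting graph has $n$ vertices, $m$ edges, and minimal Laplacian energy. Its loss is at most $\Lambda+O(\sqrt{\Delta\log n})=O(n^{1/3}\log^2n)$. \qed

\section{Conclusion}

At every fixed density in $(0,\frac12)$, the fastest consensus topologies converge at rate $2m/n-n^{1/3+o(1)}$, and a rate of this form is available with minimal Laplacian energy. This supports the design principle of \cite{lu}, provided that the minimizer is chosen carefully. The constants in the construction grow quickly as $\varepsilon\to0$, so the result is asymptotic.

Two questions remain open here. The first is whether the factor $\log^2n$ can be removed, as the conjecture in \cite{brst} predicts. The second is the correct exponent above density one half, where Theorem \ref{th:main} holds but Theorem \ref{th:lower} does not. Balanced complete $k$-partite graphs have zero loss at density $1-1/k$. At the other fixed densities, regular graphs have loss at least $n^{1/4-o(1)}$ \cite[Theorem 1.6]{jmtz}, so their optimal exponent is now known to lie between $1/4$ and $1/3$.

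\end{document}
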